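# Morse Functions That Are Quasiconvex on a Hadamard Manifold Are Quasiconvex for a Hyperbolic Metric

Claude

*Autonomous unpublished manuscript*

**Abstract**

The proximal point method of Papa Quiroz and Oliveira applies to a nonconvex problem once its domain carries a Hadamard metric for which the objective is quasiconvex. We determine when such a metric exists for a smooth objective whose critical points, if any, are nondegenerate. No growth condition is imposed. Whenever the metric exists it can be chosen with constant curvature −1, whereas flat metrics do not suffice. For a compact feasible set with linearly independent active constraints and nondegenerate KKT points, the metric exists on the interior exactly when there is a single KKT point. For continuous quasiconvex functions with at most one minimizer, the reduction to hyperbolic space holds up to a homeomorphism.

**Keywords:** Quasiconvex functions, Hadamard manifolds, hyperbolic space, KKT points, proximal point method.

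## 1 Introduction

This paper concerns the problem

$$\min_{y\in M} f(y), \tag{1.1}$$

where $M$ is a smooth manifold of dimension $n\ge2$ whose metric we are free to choose. Typically $M$ is the interior of a feasible set.

Suppose that $M$ has a Hadamard metric for which $f$ is quasiconvex, and that $f$ is locally Lipschitz and bounded below. Papa Quiroz and Oliveira, [10], studied the iteration

$$0\in\partial^\circ\left(f(\cdot)+(\lambda_k/2)\,d^2(\cdot,y^{k-1})\right)(y^k), \tag{1.2}$$

where $\partial^\circ$ is the Clarke subdifferential. For bounded positive $\lambda_k$, they showed that the iterates reach or converge to a critical point, or else $f(y^k)\to\inf f$. They propose to treat a nonconvex constrained problem by finding such a metric on the interior of its feasible set. They single out the case where the solution lies on the boundary and $M$ contains no critical point. This raises a prior question: *for which $f$ does the metric exist, and which Hadamard manifolds are needed?*

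Earlier work on the choice of metric deals mostly with convexity. Examples are given by Rapcsák, [11], Udriste, [14], and da Cruz Neto et al., [2]. Wang and Ye, [15], give criteria for convexity with respect to some metric or connection. Grüne et al., [4], bring proper Lyapunov functions to radial form by a change of variables, in dimensions other than 4 and 5. Boumal et al., [1], show that a smooth function on a contractible manifold with a global Polyak–Łojasiewicz inequality is convex for some complete metric.

For convex functions on complete manifolds, the level sets above the infimum all have the same topology, see Greene and Shiohama, [3]. Level sets of quasiconvex functions can change topology without passing a critical point, as commonly happens on the interior of a feasible set. We know of no earlier characterization that covers this situation.

We call a smooth function a *Morse function* if all its critical points are nondegenerate. It may have none. We prove the following.

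i) A Morse function is quasiconvex for some Hadamard metric if and only if it is quasiconvex for a metric isometric to the hyperbolic space $\mathbb H^n$. This happens exactly when, in some global coordinates, it decreases with nonzero derivative to its infimum along a family of parallel lines, or along all rays towards a point (Theorem 4.2).

ii) On any Hadamard manifold, a continuous quasiconvex function with at most one minimizer is carried by a homeomorphism to a quasiconvex function on $\mathbb H^n$ (Theorem 4.1).

iii) For a smooth compact program with linearly independent active constraints and nondegenerate KKT points, the metric exists if and only if there is exactly one KKT point (Theorem 5.2).

Curvature is needed in these statements. We give a quadratic function on the open cube that is quasiconvex for a hyperbolic metric but for no flat Hadamard metric.

Section 2 collects basic facts. Section 3 extracts monotone coordinates from a Hadamard metric, and Section 4 builds a hyperbolic metric from them. Section 5 treats constrained problems, and Section 6 concludes.

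## 2 Some Basic Facts on Hadamard Manifolds and Flows

Smooth means $C^\infty$, and all metrics are smooth. For a function $f$ we write

$$C_t=\{f\le t\},\qquad O_t=\{f<t\}.$$

On a Hadamard manifold, $f$ is quasiconvex when these sets are convex.

We use the following standard facts, see Sakai, [12], and Udriste, [14]. Each $\exp_p$ is a diffeomorphism, and $d^2(\cdot,o)$ is smooth with Hessian at least $2$. The distance $d_C$ to a nonempty closed convex set $C$ is convex, and outside $C$ it is $C^1$ with unit gradient. The closure and the interior of a convex set are convex. An open convex set is the interior of its closure.

We use two models of $\mathbb H^n$ whose geodesics are straight segments. One is the Klein ball $\mathbb B=\{|u|<1\}$. The other is

$$P=\{(x,w)\in\mathbb R^{n-1}\times\mathbb R: w>|x|^2\},$$

the image of the upper half-space under $(x,s)\mapsto(x,|x|^2+s^2)$. In both models, hyperbolic convexity of a set is ordinary convexity.

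Every open subset of a Riemannian manifold has the form $\{\chi>0\}$ for a smooth $\chi\ge0$ of arbitrarily small $C^2$ norm. To obtain $\chi$, sum bump functions with rapidly decreasing coefficients.

**Theorem 2.1 (Brown–Stallings)** *If every compact subset of a smooth $m$-manifold lies in an open set diffeomorphic to $\mathbb R^m$, then the manifold is diffeomorphic to $\mathbb R^m$.*

**Proof.** See Milnor, [8]. There is no restriction on $m$. ∎

Wilson, [16], applied this theorem to basins of attraction. We will apply it to a space of orbits.

**Lemma 2.1** *Let $V$ be a smooth complete vector field on $M$, with flow $\varphi_\tau$.*

**a.** *Let $f$ be continuous with no minimizer. Suppose that along every orbit $f$ is nonincreasing and tends to $\inf f$ as $\tau\to+\infty$. Then the orbit space $\Sigma$ is a smooth manifold, and some diffeomorphism $M\to\Sigma\times\mathbb R$ turns the flow into translation.*

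**b.** *Suppose that $V=-v$ in a chart $v$ centred at $p$, and that all forward orbits converge to $p$. Then some diffeomorphism $M\to\mathbb R^n$ agrees with $v$ near $p$ and turns $V$ into $-v$ everywhere.*

**Proof.** **a.** Let $K$ be compact. The open sets $\{f\circ\varphi_T<\min_Kf\}$ increase with $T$ and cover $K$. Hence $\varphi_T(K)\cap K=\emptyset$ for large $|T|$, so the action is free and proper. Thus $M\to\Sigma$ is a principal $\mathbb R$-bundle, and every such bundle is trivial.

**b.** The expression $e^Tv(\varphi_Ty)$ is independent of $T$ for large $T$. It defines an injective local diffeomorphism. Its image contains a neighbourhood of $0$ and is invariant under dilations. ∎

## 3 Monotone Coordinates on Hadamard Manifolds

Replacing $f$ by $(\arctan f-\arctan\inf f)/4$ affects neither quasiconvexity nor the Morse property. We may therefore work under the following assumption.

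**Assumption A.** $f:M\to[0,1)$ is continuous, $\inf f=0$, and $f$ has at most one minimizer.

**Definition 3.1** *Put $\Sigma=\mathbb R^{n-1}$ if $f$ has no minimizer, and $\Sigma=S^{n-1}$ otherwise.* Monotone coordinates *for $f$ are a diffeomorphism $(x,r):\{f>0\}\to\Sigma\times(0,\infty)$ such that:*

(M1) *$f(x,\cdot)$ is nonincreasing and tends to $0$ as $r\to\infty$;*

(M2) *for every $t>0$ the functions*
$$a_t(x)=\inf\{r>0:f(x,r)\le t\},\qquad b_t(x)=\inf\{r>0:f(x,r)<t\}$$
*are continuous.*

**Remark 3.1** Under (M1), $a_t$ is lower semicontinuous and $b_t$ is upper semicontinuous. So (M2) holds if $f(x,\cdot)$ is strictly decreasing, because then $a_t=b_t$. It also holds if the flow $\varphi_\tau(x,r)=(x,e^\tau r)$ satisfies

$$\varphi_\tau(C_t)\subset\operatorname{int}C_t,\qquad\varphi_\tau(\overline{O_t})\subset O_t\qquad(t,\tau>0). \tag{3.1}$$

Indeed, the first inclusion makes $a_t$ upper semicontinuous, and the second makes $b_t$ lower semicontinuous.

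In the rest of this section $M$ is a Hadamard manifold. We write $W_p(y)=\exp_y^{-1}p\,/\,d(y,p)$ for the unit field pointing to $p$.

**Lemma 3.1** *Let $C$ be closed and convex, $p\in\operatorname{int}C$, and $K$ compact. There is $c>0$ such that $\langle\operatorname{grad}d_C,W_p\rangle\le-c$ on $K\setminus C$.*

**Proof.** By compactness there is $\epsilon>0$ such that $q=\exp_y(\exp_y^{-1}p+\epsilon\nu)\in C$ for all $y\in K$ and all unit $\nu\in T_yM$. For $y\notin C$ take $\nu=\operatorname{grad}d_C(y)$. Convexity gives

$$0\ge d_C(q)-d_C(y)\ge\langle\nu,\exp_y^{-1}p\rangle+\epsilon.$$

Divide by $d(y,p)$, which is bounded on $K$. ∎

**Lemma 3.2** *Let $C$ be closed and convex, and let $V$ be smooth and complete. Suppose that near each point of $\partial C$ the field $V$ is a finite sum $\sum c_iW_{p_i}$, with $p_i\in\operatorname{int}C$, continuous $c_i\ge0$ and $\sum c_i>0$. Then $\varphi_\tau(C)\subset\operatorname{int}C$ for all $\tau>0$.*

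**Proof.** Let $y\in\partial C$. By Lemma 3.1 there is $c>0$ with

$$d_C(\varphi_\tau y')\le\max\{d_C(y')-c\tau,0\}$$

for $y'$ near $y$ and small $\tau>0$. Thus $\varphi_\tau$ maps a neighbourhood of $y$ into $C$, and $\varphi_\tau y\in\operatorname{int}C$. Hence no forward orbit leaves $C$. Since each $\varphi_\tau$ is open, none leaves $\operatorname{int}C$. ∎

**Lemma 3.3** *If $0<R<d(o,p)$, the set of unit vectors at $p$ whose rays meet the open ball $B(o,R)$ is diffeomorphic to $\mathbb R^{n-1}$.*

**Proof.** For unit $v\in T_pM$ put $G(v,s)=d^2(o,\exp_psv)$ and $\mu(v)=\min_{s\ge0}G(v,s)$. The function $\mu$ is continuous. It equals $d^2(o,p)$ outside the open hemisphere $\langle v,\exp_p^{-1}o\rangle>0$.

On that hemisphere the minimum is attained at a unique $s(v)>0$, which is smooth in $v$ because $\partial_s^2G\ge2$. There $v$ is critical for $\mu$ exactly when $(v,s(v))$ is critical for $G$, that is, when $\exp_ps(v)v=o$. At this point the Hessian of $G$, and hence that of $\mu$, is positive definite.

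So $\{\mu\le R^2\}$ is a compact subset of the hemisphere whose only critical point is a nondegenerate minimum. It is therefore a smooth closed disc, see [9]. The set in the statement is its interior. ∎

**Theorem 3.1** *Let $f$ be quasiconvex on a Hadamard manifold and satisfy Assumption A. Then $f$ has monotone coordinates. If $f$ is smooth, they can be chosen with $\partial f/\partial r<0$ at every noncritical point.*

**Proof.** Suppose first that $f$ has a minimizer $p$, and use the coordinates $y=\exp_p(x/r)$. The flow of Remark 3.1 is generated by $d(\cdot,p)W_p$. Lemma 3.2, applied to $C_t$ and $\overline{O_t}$, gives (3.1). Conditions (M1) and (M2) follow.

Now suppose that $f$ has no minimizer.

*Step 1: a vector field.* Fix $o\in M$ and put $R_1=t_1=1$. Given $R_j$ and $t_j$, write $B_j=B(o,R_j+1)$. Choose $p_j,s_j,t_{j+1},R_{j+1}$ with

$$f(p_j)<t_{j+1}<s_j<\min\{t_j,\min_{\overline{B_j}}f\},\qquad R_{j+1}>d(o,p_j). \tag{3.2}$$

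Then $p_j\notin\overline{B_j}$, so $R_j\to\infty$ and $s_j\to0$.

For $j\ge2$ let $d_j$ be the distance to $C_{t_j}$. Lemma 3.1 gives $\delta_j>0$ such that

$$\langle\operatorname{grad}d_j,W_p\rangle\le-2\delta_j\quad\text{on }\overline{B_j}\setminus C_{t_j},\qquad p\in\{p_{j-1},p_j\}. \tag{3.3}$$

Choose a smooth $\chi_j:M\to[0,1]$ that equals $0$ near $C_{t_j}$ and $1$ near the disjoint closed set $\{f\ge s_{j-1}\}\cup\{d_j\ge\delta_j\}$. Define

$$V=\begin{cases}W_{p_j}&\text{on }\{s_j\le f\le t_j\},\quad j\ge1,\\ \chi_jW_{p_{j-1}}+(1-\chi_j)W_{p_j}&\text{on }\{t_j\le f\le s_{j-1}\},\quad j\ge2.\end{cases}$$

The formulas agree near the common levels, so $V$ is smooth. It is complete because $\|V\|\le1$. Near each $y$ it is a convex combination of fields $W_p$ with $f(p)<f(y)$. Lemma 3.2 therefore gives (3.1) for its flow. In particular, $f$ is nonincreasing along orbits.

*Step 2: $f\to0$ along every forward orbit.* By convexity, $d(o,\cdot)$ decreases in the direction $W_p(y)$ whenever $d(o,y)>d(o,p)$. Hence:

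(∗) an orbit cannot leave $\overline{B(o,R)}$ while all the points $p_j$ in use lie in $B(o,R)$.

Suppose that $f\to c>0$ along an orbit. Only finitely many $p_j$ are used on $\{f\ge c\}$, so the orbit is bounded and has a cluster point $y$. The forward orbit of $y$ stays in a compact subset of $\{f=c\}$. By Lemma 3.1 it reaches $\overline{O_c}$ in finite time, and by (3.1) it then enters $O_c$. This is a contradiction.

Lemma 2.1a now gives a smooth orbit space $\Sigma$, with projection $\pi$. After exponentiating the time coordinate, we obtain coordinates on $\Sigma\times(0,\infty)$ satisfying (M1) and (M2). It remains to identify $\Sigma$.

*Step 3: open cells in $\Sigma$.* On $Z_j=\operatorname{int}C_{t_j}\setminus C_{s_j}$ we have $V=W_{p_j}$. Let $\vartheta$ send a point of $Z_j$ to its direction as seen from $p_j$.

Each ray from $p_j$ meets $Z_j$ in an interval, by convexity. Each orbit meets $Z_j$ in an interval, by (3.1). So the submersions $\vartheta$ and $\pi|_{Z_j}$ have the same fibres, and they induce a diffeomorphism $\vartheta(Z_j)\to\pi(Z_j)$.

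On a ray from $p_j$ that meets $B_j$, the function $f$ takes values both below and above $s_j$. Such a ray therefore meets $Z_j$. By Lemma 3.3, these rays correspond to an open set $D_j\subset\Sigma$ diffeomorphic to $\mathbb R^{n-1}$. It contains $\pi(Z_j\cap B_j)$.

*Step 4: every compact subset of $\Sigma$ lies in some $D_j$.* Consider an orbit starting in $B(o,R_{j-1})$, where $f>s_{j-1}$. Let $\tau_1$ be the first time at which both $f\le s_{j-1}$ and $d_j\le\delta_j$. Until then only $p_1,\dots,p_{j-1}$ are used, so by (∗) the orbit stays in $\overline{B(o,R_j)}$.

Since $\|V\|\le1$, it remains in $B_j$ during $[\tau_1,\tau_1+1)$. By (3.3) it is in $C_{t_j}$ at time $\tau_1+1/2$. By (3.1) and (3.2) it is in $Z_j\cap B_j$ at time $\tau_1+3/4$.

Thus $\pi(B(o,R_{j-1}))\subset D_j$. These open sets increase to $\Sigma$, so Theorem 2.1 shows that $\Sigma$ is diffeomorphic to $\mathbb R^{n-1}$.

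Finally, in either case, let $f$ be smooth, $y$ noncritical and $f(p)<f(y)$. Quasiconvexity gives $df_y(\exp_y^{-1}q)\le0$ for all $q$ near $p$. A nonzero linear form that is nonpositive on an open set is negative there. Hence $df_y(W_p)<0$, which gives $\partial f/\partial r<0$. ∎

## 4 Quasiconvex Functions on the Hyperbolic Space

The boundaries of $P$ and $\mathbb B$ are strongly convex, so they remain convex under perturbations with small Hessian. We place every level set of $f$ on such a perturbation. Its contact set with the boundary can be any closed set, which leaves room for changes of topology.

**Lemma 4.1** *Let $\Sigma$ be $\mathbb R^{n-1}$ or $S^{n-1}$, and let $m:\Sigma\to(0,1]$ be lower semicontinuous. There is a smooth $h:\Sigma\times(0,\infty)\to[0,\infty)$ such that:*

**a.** *$h(x,t)=0$ for $t\ge m(x)$, and $\partial_th(x,t)<0$ for $t<m(x)$;*

**b.** *$\|\operatorname{Hess}_xh\|\le2/3$;*

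**c.** *$h(x,t)\to\infty$ as $t\to0$. If $\Sigma=S^{n-1}$, there is a constant $L$ such that $1+h(x,t)=Lt^{-1/2}$ for all $x$ and all small $t$.*

**Proof.** Choose a smooth $\rho\ge0$ on $\Sigma\times\mathbb R$ that is positive exactly on the open set $\{0<t<m(x)\}$ and has $C^2$ norm at most $1/3$. Then

$$h_1(x,t)=\int_t^\infty\rho(x,s)\,ds$$

satisfies **a**, and $\|\operatorname{Hess}_xh_1\|\le1/3$. Let $\eta$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$.

For $\Sigma=\mathbb R^{n-1}$, take a smooth $\beta\ge0$ supported in the unit ball and equal to $1$ near $0$. Choose $\ell_j\to\infty$ with $\sum_j\ell_j^{-2}\sup\|\operatorname{Hess}\beta\|\le1/3$. Choose $\epsilon_j\downarrow0$ with $\epsilon_j<\min_{|x|\le\ell_j}m$. Put

$$h(x,t)=h_1(x,t)+\sum_j\beta(x/\ell_j)\,\eta(t/\epsilon_j).$$

The sum is locally finite and nonincreasing in $t$. It vanishes for $t\ge m(x)$ and tends to $\infty$ as $t\to0$.

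For $\Sigma=S^{n-1}$, take $0<\epsilon<\min m$ and $L\ge1$, and put

$$h(x,t)=(1-\eta(2t/\epsilon))\,h_1(x,t)+\eta(t/\epsilon)\,(Lt^{-1/2}-1).$$

All the properties are immediate except $\partial_th<0$ for $\epsilon/4\le t\le\epsilon/2$. That holds for large $L$, by compactness. ∎

**Proposition 4.1** *Let $f$ satisfy Assumption A and have monotone coordinates. There is a homeomorphism $\Phi:M\to\mathbb H^n$ such that $f\circ\Phi^{-1}$ is quasiconvex. Moreover:*

**a.** *If $f$ is constant on no nonempty open set, then $f\circ\Phi^{-1}$ is a smooth Morse function.*

**b.** *If $f$ is smooth and $\partial f/\partial r<0$, then $\Phi$ restricts to a diffeomorphism of $\{f>0\}$ onto its image.*

**Proof.** Let $h$ be given by Lemma 4.1 for $m(x)=\sup_rf(x,r)$.

If $a_t(x)<b_t(x)$ for some $x$, then by (M2) $f=t$ on a nonempty open set. So this happens for at most countably many values $c_1,c_2,\dots$ of $t$. Choose a smooth $\zeta_i\ge0$ on $\Sigma$ that is positive exactly on $\{a_{c_i}<b_{c_i}\}$ and has $C^2$ norm at most $2^{-i}/3$. Where $\zeta_i(x)>0$, put

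$$\theta_i(x,r)=\min\left\{1,\max\left\{0,\frac{r-a_{c_i}(x)}{b_{c_i}(x)-a_{c_i}(x)}\right\}\right\},$$

and put $\theta_i=0$ elsewhere. Each product $\zeta_i\theta_i$ is continuous, and hence so is

$$H(x,r)=h(x,f(x,r))+\sum_i\zeta_i(x)\theta_i(x,r).$$

Every term is nondecreasing in $r$, and $H$ is strictly increasing in $r$. Indeed, let $r<r'$. If $f(x,r)>f(x,r')$, the first term increases strictly. Otherwise the common value is some $c_i$, and the $i$-th term of the sum increases strictly. Also $H\to0$ as $r\to0$, and $H\to\infty$ as $r\to\infty$.

According to whether $\Sigma=\mathbb R^{n-1}$ or $\Sigma=S^{n-1}$, define

$$\Phi(x,r)=\left(x,\ |x|^2+H(x,r)\right)\in P\qquad\text{or}\qquad\Phi(x,r)=\frac{x}{1+H(x,r)}\in\mathbb B. \tag{4.1}$$

In the second case send the minimizer to $0$. The map is continuous there by Lemma 4.1c. So $\Phi$ is a continuous bijection onto the model, and it is a homeomorphism by invariance of domain.

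Let $t>0$ differ from all $c_i$, and put $h_t=h(\cdot,t)+\sum_{c_i>t}\zeta_i$. We claim that

$$f(x,r)\le t\iff H(x,r)\ge h_t(x). \tag{4.2}$$

If $a_t(x)>0$, then $f=t$ and $H=h_t(x)$ at $r=a_t(x)$, so (4.2) follows from monotonicity. If $a_t(x)=0$, then $m(x)\le t$ and $\zeta_i(x)=0$ whenever $c_i>t$. In that case $h_t(x)=0$, and both sides of (4.2) hold for all $r$.

Consequently $\Phi(C_t)$ is

$$P\cap\{w\ge|x|^2+h_t(x)\}\qquad\text{or}\qquad\mathbb B\cap\{|u|\,(1+h_t(u/|u|))\le1\}.$$

We have $h_t\ge0$ and $\|\operatorname{Hess}h_t\|\le1$, so the first set is convex. The second is convex too. Indeed, $g=1+h_t$ satisfies $\operatorname{Hess}g+gI\ge0$ on the sphere, so its positively homogeneous extension is convex. The remaining sublevel sets are intersections of these, or empty. Thus $f\circ\Phi^{-1}$ is quasiconvex.

In **a** and **b** there are no values $c_i$, and $H=h(x,f)$.

For **a**, the function $F=f\circ\Phi^{-1}$ solves $h(x,F)=w-|x|^2$, or $h(u/|u|,F)=1/|u|-1$. The right sides are positive, so $\partial_th<0$ at these points. By the implicit function theorem, $F$ is smooth and noncritical away from the minimizer. Near the minimizer, $F=L^2|u|^2$.

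For **b**, we have $f(x,r)<m(x)$, so $H$ is smooth with $\partial H/\partial r>0$. ∎

**Theorem 4.1** *Let $f$ be a continuous quasiconvex real function with at most one minimizer on a Hadamard manifold $M$. There is a homeomorphism $\Phi:M\to\mathbb H^n$ such that $f\circ\Phi^{-1}$ is quasiconvex. If $f$ is constant on no nonempty open set, $f\circ\Phi^{-1}$ can be taken to be a smooth Morse function.*

**Proof.** Combine Theorem 3.1 and Proposition 4.1. ∎

**Remark 4.1** Both conclusions apply to every real-valued locally Lipschitz quasiconvex function without Clarke critical points. This is the situation of Remark 4.4 of [10].

**Theorem 4.2** *For a Morse function $f$ on a smooth manifold $M$ of dimension $n\ge2$, the following are equivalent.*

**a.** *$f$ is quasiconvex for some Hadamard metric on $M$.*

**b.** *$f$ is quasiconvex for a metric that makes $M$ isometric to $\mathbb H^n$.*

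**c.** *There is a diffeomorphism $z:M\to\mathbb R^n$ in which one of the following holds:*

(c1) *$\partial f/\partial z_n<0$ everywhere, and $f\to\inf f$ as $z_n\to+\infty$ for each fixed $(z_1,\dots,z_{n-1})$;*

(c2) *$\langle\nabla f(z),z\rangle>0$ for all $z\ne0$.*

**Proof.** Normalize $f$ as in Section 3. Clearly **b** implies **a**.

Assume **a**. At a critical point the Hessian has no negative direction, since otherwise $f$ would have a strict local maximum along a geodesic. So every critical point is a strict local minimizer, and by quasiconvexity it is the unique global minimizer. Hence Theorem 3.1 applies. If there is a critical point $p$, the coordinates in its proof give (c2) with $z=\exp_p^{-1}$. Otherwise we obtain (c1) with $z=(x,\log r)$.

Assume (c1). By Remark 3.1, $x=(z_1,\dots,z_{n-1})$ and $r=e^{z_n}$ are monotone coordinates. The map $\Phi$ of Proposition 4.1 is a diffeomorphism, and pulling back the hyperbolic metric gives **b**.

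Assume (c2). Take a Morse chart $v$ at the minimizer, so that $f=|v|^2$ there. Use a cutoff function to join the field $-v$ near the minimizer to the field $-z$ outside a compact set. The resulting field $V$ is complete, its forward orbits are bounded, and $df(V)<0$ away from the minimizer. So all forward orbits converge to the minimizer.

By Lemma 2.1b we obtain global coordinates $v$ in which $f$ has positive radial derivative and equals $|v|^2$ near $0$. Apply Proposition 4.1 with $x=v/|v|$ and $r=1/|v|$. Near $0$, formula (4.1) reads $\Phi(v)=v/L$. So $\Phi$ is again a diffeomorphism, and **b** follows. ∎

**Remark 4.2** The implication from **c** to **a** needs nondegeneracy. The function $z_1^2z_2^2+z_1^6+z_2^6$ satisfies (c2) and equals $\epsilon^6$ at $(\epsilon,0)$ and $(0,\epsilon)$. For any smooth metric, the midpoint of these two points is $(\epsilon/2,\epsilon/2)+O(\epsilon^2)$. The function is of order $\epsilon^4$ there, so it is not quasiconvex.

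Convexity is much more restrictive. The next result adds to the product structure of [3] the identification of the level sets.

**Proposition 4.2** *Let $f$ be a Morse function. Suppose that $g=\psi\circ f$ is convex for some Hadamard metric and some strictly increasing $\psi:f(M)\to\mathbb R$. Then there is a diffeomorphism $z:M\to\mathbb R^n$ in which $f$ is a strictly increasing function of $z_n$ or of $|z|$. In particular, $f$ is quasiconvex for a flat Hadamard metric.*

**Proof.** The function $f$ is quasiconvex. Normalize it, and suppose first that it has no critical point. Let $V$ be the field of Theorem 3.1.

A backward orbit uses only finitely many $p_j$, and $f\ge t_{j+1}>f(p_j)$ wherever $p_j$ is used. The function $g$ is locally Lipschitz, its directional derivative is sublinear, and

$$g'(y;W_p)\le\frac{g(p)-g(y)}{d(y,p)}.$$

Since $\|V\|\le1$, it follows that $g(\varphi_{-\tau}y)$ increases at a rate at least $c/(1+\tau)$ for some $c>0$. It therefore tends to $\infty$. Hence every orbit meets every level, and $(\pi,f):M\to\mathbb R^{n-1}\times f(M)$ is a diffeomorphism.

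If $f$ has a critical point, then $g$ has a unique minimizer and hence compact sublevel sets. In the coordinates $v$ of the preceding proof, $f\to\sup f$ along every ray. So $v\mapsto\sqrt{f(v)}\,v/|v|$ is a diffeomorphism onto a ball.

In both cases, rescaling one variable finishes the proof. ∎

The next result shows that the criterion of Theorem 4.2 cannot be replaced by a purely topological one.

**Proposition 4.3** *Let $N$ be a smooth $(n-1)$-manifold. The projection $f:N\times\mathbb R\to\mathbb R$ is quasiconvex for some Hadamard metric if and only if $N$ is diffeomorphic to $\mathbb R^{n-1}$.*

**Proof.** Sufficiency is clear. For necessity, take coordinates as in (c1). On $N\times\{s\}$, the first $n-1$ of them define an open embedding $\pi_s:N\to\mathbb R^{n-1}$. The images increase to $\mathbb R^{n-1}$ as $s\to-\infty$. The maps $e_s=\pi_s^{-1}\circ\pi_0$, $s\le0$, form a smooth isotopy of open embeddings of $N$ into itself, with $e_0$ the identity.

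Given a compact $K\subset N$, choose an open ball $B$ and $s<0$ with $\pi_0(K)\subset B\subset\pi_s(N)$. By the isotopy extension theorem, [6], some diffeomorphism $G$ of $N$ agrees with $e_s$ on $K$. Then $K\subset G^{-1}(\pi_s^{-1}(B))$, and Theorem 2.1 applies. ∎

**Remark 4.3** Let $N$ be an exotic $\mathbb R^4$, see [5]. By Stallings, [13], $N\times\mathbb R$ is diffeomorphic to $\mathbb R^5$. We obtain a smooth function on $\mathbb R^5$ that has no critical points, becomes linear after a homeomorphism, and is affine for a complete product metric. It is quasiconvex for no Hadamard metric.

## 5 Constrained Problems and the Proximal Point Method

Consider the problem

$$\min\{f(y):y\in X\},\qquad X=\{y\in\mathbb R^n:g_1(y)\ge0,\dots,g_l(y)\ge0\},$$

with $f$ and the $g_i$ smooth on $\mathbb R^n$. Put $M=\operatorname{int}X$ and $X^b=X\cap\{f\le b\}$.

**Assumption B.** $X$ is nonempty and compact, and the gradients of the active constraints are linearly independent at each of its points. At every KKT point the active multipliers are positive, and the Hessian of the Lagrangian is nonsingular on the tangent space of the active constraints.

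For a fixed $X$ of this kind, the condition on KKT points holds for generic $f$, see [7]. It implies that $f|_M$ is a Morse function.

**Theorem 5.1** *Under Assumption B there are finitely many KKT points. Suppose that $[a,b]$ contains exactly one KKT value, in its interior. Then, up to homotopy, $X^b$ is obtained from $X^a$ by simultaneously attaching one cell for each KKT point at that level. In particular, the total rank of $H_*(X^b,X^a)$ is the number of these points.*

**Proof.** See Jongen et al., [7], Chapter 3. The attachment is local, so several points at one level are treated as in Remark 3.3 of [9]. ∎

**Theorem 5.2** *Under Assumption B, $f$ is quasiconvex for some Hadamard metric on $M$ if and only if the problem has exactly one KKT point. In that case the metric can be chosen isometric to $\mathbb H^n$.*

**Proof.** We use the following consequence of Gordan's alternative and linear independence. At every non-KKT point of $X$, some direction strictly decreases $f$ and strictly increases all active $g_i$.

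Suppose that the metric exists, and let $b$ not be a KKT value. A partition of unity gives a vector field that, at each point of $X^b$, strictly improves every active inequality among $g_i\ge0$ and $f\le b$. Its flow maps $X^b$ into $M\cap\{f<b\}$ for all positive times, so these two sets are homotopy equivalent. The latter is convex, so $X^b$ is empty or contractible.

The rank in Theorem 5.1 is therefore $1$ at the lowest KKT value, and would be $0$ at any other. So there is exactly one KKT point.

Conversely, let $y^*$ be the only KKT point. It is the global minimizer. Let $k$ constraints be active there, and complete them to local coordinates $(u,v)\in\mathbb R^k\times\mathbb R^{n-k}$. Write

$$f(u,v)=f(0,v)+\sum_iu_i\,\omega_i(u,v),\qquad\omega_i(0,0)>0.$$

Replace $u_i$ by $u_i\omega_i$, and apply the Morse lemma to $f(0,\cdot)$. Locally we then have

$$X=\{u\ge0\},\qquad f=f(y^*)+\sum_iu_i+|v|^2.$$

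Take the field $(-2u,-v)$ near $y^*$. Patch it, by a finite partition of unity, with the directions described at the start of the proof. The resulting field $V$ satisfies $df(V)<0$ on $X\setminus\{y^*\}$, and $dg_i(V)\ge-cg_i$ on $X$ for some constant $c$. So forward orbits that start in $M$ stay in $M$ and converge to $y^*$.

Multiply $V$ by a positive function to make it complete on $M$. If $k=0$, take this function equal to $1$ near $y^*$. Lemma 2.1b then gives (c2).

If $k\ge1$, Lemma 2.1a applies. For small $\epsilon>0$, each orbit crosses the level

$$\Big\{u>0,\ \sum_iu_i+|v|^2=\epsilon\Big\}$$

exactly once, and transversally. Indeed, orbits above this level descend to it, and orbits below it reach it backwards inside the chart. Dropping $u_k$ identifies the level with a nonempty open convex subset of $\mathbb R^{n-1}$. So the orbit space is diffeomorphic to $\mathbb R^{n-1}$, and (c1) holds.

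In both cases Theorem 4.2 gives the hyperbolic metric. ∎

**Corollary 5.1** *Suppose that Assumption B holds and that $y^*$ is the only KKT point. There is a hyperbolic metric on $M$ for which every sequence (1.2) with bounded positive $\lambda_k$ reaches $y^*$ or converges to it in the Euclidean topology.*

**Proof.** Use the metric of Theorem 5.2. The only possible critical point in $M$ is $y^*$. So Theorem 4.4 and Remark 4.4 of [10] show that either the sequence reaches $y^*$ or $f(y^k)\to\inf_Mf=f(y^*)$. Since $X$ is compact and $y^*$ is its only minimizer, the conclusion follows. ∎

**Remark 5.1** Flat metrics do not suffice. On $X=[0,1]^3$ consider the indefinite quadratic

$$f(y)=(y_1-\tfrac12)^2+(y_2-\tfrac12)^2+3y_3-y_3^2.$$

Its only KKT point is $(\frac12,\frac12,0)$, and Assumption B holds. So $f$ is quasiconvex for a hyperbolic metric on the open cube.

The set $M\cap\{f>9/4\}$ avoids the planes $y_1=\frac12$ and $y_2=\frac12$ and meets all four regions between them. It therefore has at least four components. But the complement of a closed convex set in $\mathbb R^3$ has at most two, because each component contains an open half-space.

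So $f$ is quasiconvex for no flat Hadamard metric, and in particular not for the hypercube metric listed in [10]. By Proposition 4.2, no strictly increasing function of $f$ is convex for any Hadamard metric.

## 6 Conclusion

We have characterized the Morse functions that a Hadamard metric can make quasiconvex, and shown that constant curvature −1 always suffices for them. Under Assumption B, the approach of [10] applies exactly to the programs with a single KKT point. These include programs that no Hadamard metric makes convex.

Our results concern existence, and they do not provide a metric that is cheap to compute. We have not treated functions with more than one minimizer. For nonsmooth functions, or in the presence of degenerate critical points, we obtain the reduction to $\mathbb H^n$ only up to a homeomorphism.
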